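\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vp}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\full}{\mathrm{full}}
\allowdisplaybreaks

\begin{document}

\title[Risk Sensitive Optimization with Hidden Semi-Markov Regimes]{Risk Sensitive Portfolio Optimization with Hidden Semi-Markov Regimes: A Phase Transition under Slow Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider long run risk sensitive investment in a jump diffusion market driven by independent age-dependent semi-Markov regimes, which are partly or wholly hidden from the investor. We assume that the least favourable regime is unique, and that the holding time densities have regular tails no lighter than exponential. Off an explicit critical set of parameters, we prove a dichotomy for small switching rate $\vp$. In one phase the optimal growth rate is exactly equal to an explicit benchmark, and seeing the regimes would not raise it. In the other it falls short of the benchmark by $\vp^{\kappa+o(1)}$, where $\kappa$ is explicit. For heavy tailed holding times the shortfall is the long run price of information, which therefore undergoes a phase transition. A single strategy, involving neither the transition rates nor the horizon, is optimal in the first phase and attains the exponent in the second.
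\end{abstract}

\maketitle

{\bf AMSC: } 91G10, 93E20, 60K15, 93E11

\section{Introduction}

\noindent Since the work of Merton \cite{Me}, dynamic portfolio selection has been treated as a problem of stochastic control. For a long lived investor, the risk sensitive criterion of \cite{BP}, \cite{FS} measures the growth rate of the certainty equivalent of wealth. This rate is determined by rare unfavourable scenarios. So it depends strongly on how long an unfavourable state of the market can last, and on how soon the investor notices that the state has changed.

Semi-Markov regimes allow general durations. Portfolio optimization with one such regime process is studied in \cite{GGK}. Das, Goswami and Rana \cite{DGR} allow price jumps, portfolio constraints and several independent age-dependent regime processes, and they motivate their model by holding times with tails heavier than exponential. They solve the finite horizon problem and leave the infinite horizon open. Their optimal portfolio does not involve the transition rates. It is, however, a function of the current regime, which they take to be observed. A regime which affects only expected returns cannot be read from prices, and in empirical work such as \cite{BB} the semi-Markov process is hidden.

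For hidden \emph{Markov} regimes, the usual approach takes the filter as a new state variable. We refer to \cite{SH}, \cite{RB}, \cite{NR} for the finite horizon, and to Tamura and Watanabe \cite{TW}, who characterize the long run value by an ergodic Hamilton-Jacobi-Bellman (HJB) equation. B\"auerle and Grether \cite{BG} find the long horizon behavior of an investor when the hidden drift never changes, and ask what happens when it does. With hidden semi-Markov regimes the filter includes the joint law of all the ages, so the corresponding HJB equation is infinite dimensional. We know of no explicit long run solution in that setting.

In this paper we study the time homogeneous version of the market of \cite{DGR}, on the infinite horizon and with hidden regimes. We assume that the least favourable regime $\bar x$ is unique and that the holding time densities have regular tails, no lighter than exponential. The regimes run at a speed $\vp$. To every other regime $x$ we attach three explicit numbers: the number $d(x)$ of components in which it differs from $\bar x$, the sum $p(x)$ of the tail exponents of those components, and an index $\omega(x)$ which measures the danger of mistaking $x$ for $\bar x$. If
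$$\omega(x)<\min\{p(x),2d(x)\}\quad\text{for all }x\ne\bar x,$$
then for all sufficiently small $\vp$ we solve the partially observed problem exactly. Its value equals an explicit benchmark, which is also the value under full information. Thus the information is worth nothing in the long run, although the regimes switch infinitely often and the informed optimal portfolio switches with them. If the inequality is reversed for some $x$, and is an equality for none, then the value is below the benchmark by $\vp^{\kappa+o(1)}$, and we compute $\kappa$. The robustness found in \cite{DGR} survives: one strategy which does not involve the transition rates achieves both results.

The method has its roots in the theory of random polymers. For one two-state component, the likelihood of the observations is the partition function of a continuous time variant of the copolymer model \cite{BH}. The equation $\omega=p$ then corresponds to the so-called Monthus line of that model, see \cite{To}. For one two-state Markov chain, $\kappa$ is the analogue of the Derrida-Hilhorst exponent for products of random matrices \cite{DH}, \cite{GGG}. Our lower bound on the loss adapts the rare stretch argument of Bodineau and Giacomin \cite{BoG}.

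The matching upper bound is the main part of the work. An estimate of a partition function does not produce a portfolio in an incomplete and constrained market, and independent semi-Markov components have no common renewal times. We construct a portfolio from a sequential test. It uses fractional powers of likelihood ratios, an idea suggested by Toninelli's fractional moment bounds \cite{To}, and weights on switching sequences, as in \cite{Wi}, \cite{Si}. The underlying detection problem is related to the one with exponential delay penalty in \cite{Po}. The new steps are a bound on the risk sensitive cost along each regime path, which permits a different power for each regime, and an integration over time windows of all lengths, which takes the place of renewal theory.

Section 2 sets up the market and the control problem. The main theorem is stated and proved in Section 3. Section 4 works out an example with two stocks, and Section 5 lists what remains open. The Appendix contains the proofs of the lemmata of Section 2.

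\section{Model Description}

\subsection{Model parameters}
Let $\mathcal X$ be a finite set with at least two elements, let $n_0\geq 1$, and put $E:=\mathcal X^{n_0}$. For $l=1,\dots,n_0$ and $i\neq j$ in $\mathcal X$, let $\la^l_{ij}:[0,\infty)\to(0,\infty)$ be continuous. Define the survival functions and the holding time densities by
$$F^l_i(y):=\exp\Big(-\int_0^y\sum_{j\ne i}\la^l_{ij}(t)\,dt\Big),\qquad f^l_{ij}:=\la^l_{ij}F^l_i,$$
and suppose that $F^l_i(y)\to0$ as $y\to\infty$.

For $\vp\in(0,1]$, the regime $X=(X^1,\dots,X^{n_0})$ has independent right continuous components. After a time $y$ in state $i$, the component $X^l$ moves to $j$ at rate $\vp\la^l_{ij}(\vp y)$. We call such a move a \emph{switch}. The initial ages are zero, and $X_0$ has a fixed law which charges every point of $E$.

A path $\pi$ on $[0,T]$ is described by its successive states and its switching times. With respect to counting measure for the former and Lebesgue measure for the latter, $X$ has the density
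\begin{equation}\label{dens}
\varrho_T(\pi)=P(X_0=\pi_0)\prod_{\text{completed}}\vp f^l_{ij}(\vp y)\prod_{\text{unfinished}}F^l_i(\vp y).
\end{equation}
The products run over the sojourns of all components. For each sojourn, $l$ is the component, $i$ the state, $y$ the length within $[0,T]$, and $j$ the next state.

\subsection{Asset prices and observations}
There is a money market account with interest rate $r(X_t)$, and there are $n$ stocks with positive deterministic initial prices and
$$\frac{dS^i_t}{S^i_{t-}}=\mu^i(X_t)\,dt+[\sigma(X_t)\,dW_t]_i+\sum_j\int_\RR\eta_{ij}(z)\,N_j(dt,dz),\qquad i=1,\dots,n.$$
Here $W$ is a multidimensional Brownian motion and the $N_j$ are finitely many Poisson random measures with intensities $dt\,\nu_j(dz)$. These and $X$ are independent. We write $a:=\sigma\sigma^\top$, $b:=\mu-r\mathbf 1$ and $\eta_j:=(\eta_{1j},\dots,\eta_{nj})^\top$.

\medskip\noindent\textbf{Assumption (A1).} Each $\nu_j$ is finite, $\eta_{ij}>-1$, $\eta_{ij}\in L^2(\nu_j)$, and $a(x)$ is positive definite for all $x\in E$.\medskip

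The investor sees the prices and a label $o(X_t)$, where
$$o(x):=(o^1(x^1),\dots,o^{n_0}(x^{n_0}))$$
and the $o^l$ are arbitrary maps on $\mathcal X$. We require that $r(x)$ and $\sigma(x)$ be functions of $o(x)$, since interest rates and quadratic variations are visible in the market. The drift $\mu$ is an arbitrary function on $E$. Let $\{\mathscr G_t\}$ be the usual augmentation of the filtration generated by $S$ and $o(X)$. If $o$ is constant, the regimes are wholly hidden. If $o$ is the identity, we have \emph{full information}, as in \cite{DGR}. Conditioning on $X=\pi$ is denoted by $P_\pi$ and $\EE_\pi$, and statements about $\pi$ are meant for almost every path.

\subsection{Portfolio value process}
The fractions of wealth held in the stocks are confined to a closed convex set $\mathbb A\subseteq\RR^n$ containing the origin. As in \cite{DGR}, we suppose that $1+u^\top\eta_j(z)\ge\delta_0$ for some $\delta_0>0$ and all $u\in\mathbb A$, $j$ and $z$.

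\begin{Definition}
A strategy is admissible if it is a bounded, $\mathbb A$-valued, $\{\mathscr G_t\}$-predictable process.
\end{Definition}

The wealth of an admissible $u$ is the positive solution, with $V_0^u=1$, of
$$\frac{dV^u_t}{V^u_{t-}}=\big(r(X_t)+u_t^\top b(X_t)\big)dt+u_t^\top\sigma(X_t)\,dW_t+\sum_j\int_\RR u_t^\top\eta_j(z)\,N_j(dt,dz).$$
Fix the risk aversion parameter $\theta>0$ and put $\gamma:=\theta/2$. Following \cite{DGR}, let
$$g(x,u):=-\gamma\big(r(x)+u^\top b(x)\big)+\frac{\gamma(\gamma+1)}2u^\top a(x)u+\sum_j\int_\RR\big((1+u^\top\eta_j)^{-\gamma}-1\big)d\nu_j.$$
This function is continuous and strongly convex in $u\in\mathbb A$. We denote its minimum by $h(x)$ and its minimizer by $u^\star(x)$.

\begin{Lemma}\label{basic}
Assume \textbf{(A1)}.

\noindent(i) If $u$ is admissible, then $(V_t^u)^{-\gamma}\exp(-\int_0^tg(\pi_s,u_s)ds)$ is a $P_\pi$-martingale. In particular
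\begin{equation}\label{informed}
\EE_\pi(V^u_T)^{-\gamma}\ge\exp\int_0^Th(\pi_t)\,dt.
\end{equation}
For $q>0$ and $s\le t$ we have $\EE_\pi[(V^u_t/V^u_s)^{-q}\mid\mathscr G_s]\le e^{C(t-s)}$, where $C$ depends on $q$ and on the bound of $u$, but not on $\pi$.

\noindent(ii) Let $u^i$ be countably many uniformly bounded admissible strategies, and let $c_i>0$ have sum $1$. Then $\sum_ic_iV^{u^i}$ is the wealth of an admissible strategy with the same bound.
\end{Lemma}

\noindent\textbf{Assumption (A2).} The function $h$ has a unique maximizer $\bar x\in E$.\medskip

An investor who knew that the regime would remain $x$ could earn the rate $-h(x)/\gamma$. Thus $\bar x$ is the least favourable regime. We write $\bar h:=h(\bar x)$, $\bar u:=u^\star(\bar x)$ and $\bar a:=a(\bar x)$. The regimes with the same label as $\bar x$ form the product set $E_0:=\{x:o(x)=o(\bar x)\}$. Put $H:=E_0\setminus\{\bar x\}$ and $\phi(x):=\bar a^{-1/2}(\mu(x)-\mu(\bar x))$. For $x\in H$ define
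\begin{equation}\label{defm}
m(x):=1+\theta\,\frac{\bar u^\top(\mu(x)-\mu(\bar x))}{|\phi(x)|^2},\qquad\omega(x):=\max\Big\{1,\frac1{m(x)}\Big\}.
\end{equation}
For $x\notin E_0$ put $\omega(x):=1$. The next lemma shows that these numbers are well defined. For $x\in H$, we have $\omega(x)>1$ precisely when $\bar u$ earns less in regime $x$ than in regime $\bar x$.

\begin{Lemma}\label{range}
Assume \textbf{(A1)} and \textbf{(A2)}. For $x\in H$ we have $\phi(x)\ne0$ and $m(x)>1/(1+\gamma)$. Hence $1\le\omega(x)<1+\theta/2$ for all $x\ne\bar x$.
\end{Lemma}

\subsection{Tails of holding time distributions}\mbox{}

\medskip\noindent\textbf{Assumption (A3).} There are constants $\xi^l_i\ge0$ such that each function $\hat f^l_{ij}(y):=e^{\xi^l_iy}f^l_{ij}(y)$ is bounded and satisfies $\ln\hat f^l_{ij}(y)=o(y)$ as $y\to\infty$. For $i=\bar x^l$, the limit
$$p_l:=-\lim_{y\to\infty}\frac{\ln\hat f^l_{ij}(y)}{\ln y}\in[0,\infty]$$
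exists and does not depend on $j$.\medskip

Markov regimes have $p_l=0$. Pareto tails have $\xi_i^l=0$ and $1<p_l<\infty$. Lognormal and stretched exponential tails have $\xi_i^l=0$ and $p_l=\infty$. Since $F^l_i(y)=\sum_j\int_y^\infty f^l_{ij}$, the function $\hat F^l_i(y):=e^{\xi^l_iy}F^l_i(y)$ is also bounded, with $\ln\hat F^l_i(y)=o(y)$. If $i=\bar x^l$ and $p_l<\infty$, it decays at most polynomially. We set
$$\bar\xi:=\sum_l\xi^l_{\bar x^l},\qquad d(x):=\#\{l:x^l\ne\bar x^l\},\qquad p(x):=\sum_{l:\,x^l\ne\bar x^l}p_l.$$

\subsection{Optimal control problem}
The risk sensitive criterion and its long run rate are
$$J_\theta^{u,T}:=-\frac2\theta\ln\EE\big[(V^u_T)^{-\theta/2}\big],\qquad\rho_\vp(u):=\liminf_{T\to\infty}\frac1TJ_\theta^{u,T}.$$
The optimal rate is $\rho_\vp:=\sup_u\rho_\vp(u)$, the supremum being over admissible strategies. Let $\rho_\vp^\full$ be the optimal rate in the same market under full information. We call $\Pi_\vp:=\rho^\full_\vp-\rho_\vp$ the \emph{price of information}. Our benchmark is
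$$\bar\rho_\vp:=-\frac2\theta\big(\bar h-\vp\bar\xi\big).$$
It is the limit on growth imposed by the single scenario in which $X$ never leaves $\bar x$.

\begin{Lemma}\label{limit}
Assume \textbf{(A1)}--\textbf{(A3)}. For every $\vp\in(0,1]$,
$$\rho_\vp=\lim_{T\to\infty}\frac1T\sup_uJ_\theta^{u,T}\qquad\text{and}\qquad\rho_\vp\le\rho_\vp^\full\le\bar\rho_\vp.$$
If $\bar\xi=0$, then $\rho^\full_\vp=\bar\rho_\vp$.
\end{Lemma}

\section{The Optimal Growth Rate}

\noindent We call the market \emph{noncritical} if $\omega(x)\ne\min\{p(x),2d(x)\}$ for all $x\ne\bar x$. For such a market let $\kappa:=\min_{x\ne\bar x}\kappa(x)$, where
\begin{equation}\label{kappa}
\kappa(x):=\begin{cases}
\dfrac{2d(x)}{\omega(x)}&\text{if }\omega(x)>2d(x),\\[3mm]
\dfrac{2d(x)-p(x)}{\omega(x)-p(x)}&\text{if }p(x)<\omega(x)\le2d(x),\\[3mm]
\infty&\text{if }\omega(x)<\min\{p(x),2d(x)\}.
\end{cases}
\end{equation}

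\begin{Theorem}\label{main}
Assume \textbf{(A1)}--\textbf{(A3)} and let the market be noncritical. There is an admissible strategy $\hat u$, which does not depend on $\la$, on $\vp$, on the law of $X_0$ or on the horizon, such that the following hold.
\begin{itemize}
\item[(i)] If $\kappa=\infty$, there is $\vp_0>0$ such that for all $\vp\le\vp_0$,
$$\rho_\vp(\hat u)=\rho_\vp=\rho_\vp^\full=\bar\rho_\vp.$$
If in addition all $p_l$ are finite, then for each such $\vp$, $J_\theta^{\hat u,T}$ is within $O(\ln T)$ of the optimal value for the horizon $T$ under full information.
\item[(ii)] If $\kappa<\infty$, then as $\vp\to0$,
$$\bar\rho_\vp-\rho_\vp=\vp^{\kappa+o(1)}\qquad\text{and}\qquad\bar\rho_\vp-\rho_\vp(\hat u)=\vp^{\kappa+o(1)}.$$
\item[(iii)] If all $\xi^l_i$ vanish and $\omega(x)>p(x)$ for some $x\neq\bar x$, then $\rho_\vp<\rho_\vp^\full$ for every $\vp\in(0,1]$.
\end{itemize}
\end{Theorem}

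\begin{Corollary}\label{price}
Assume \textbf{(A1)}--\textbf{(A3)}.
\begin{itemize}
\item[(i)] Let $\bar\xi=0$ and let the market be noncritical. If $\kappa=\infty$, then $\Pi_\vp=0$ for all small $\vp$. Otherwise $\Pi_\vp=\vp^{\kappa+o(1)}$.
\item[(ii)] If $1+\theta/2\le\min\{2,p_1,\dots,p_{n_0}\}$, then $\Pi_\vp=0$ for all small $\vp$.
\item[(iii)] If the regimes are Markov, then $\kappa=\min_{x\neq\bar x}2d(x)/\omega(x)$, and $\Pi_\vp=\vp^{\kappa+o(1)}$ provided that $\kappa<2$.
\end{itemize}
\end{Corollary}

\begin{proof}
Combine the theorem with Lemma \ref{limit} for (i), and with Lemma \ref{range} for (ii). In (iii) we have $p\equiv0$, so the market is noncritical. Under full information $\omega\equiv1$, and the theorem gives $\bar\rho_\vp-\rho_\vp^\full=\vp^{2+o(1)}$. Subtract this from $\bar\rho_\vp-\rho_\vp=\vp^{\kappa+o(1)}$.
\end{proof}

\begin{Remark}
Formula \eqref{kappa} expresses the following balance. Let $\omega(x)>1$. Under the measure $\tilde P$ introduced below, about once in a time $R$ the noise produces a short stretch on which the likelihood ratio of $x$ to $\bar x$ is $R^{\omega(x)}$. A visit to $x$ on just that stretch has probability about $\vp^{2d(x)}(1+\vp R)^{-p(x)}$. The product of these two numbers reaches $1$ at $R=\vp^{-\kappa(x)}$. The upper bound has to show that no combination of visits to different regimes, on different time scales, hurts the investor more.
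\end{Remark}

Assumptions \textbf{(A1)}--\textbf{(A3)} are in force in the rest of this section. The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $\vp$, $T$, $\pi$, or the scale $R$ used below.

\subsection{Two changes of measure}
The process
$$U_t:=\int_0^t\phi(X_s)\,ds+\bar a^{-1/2}\int_0^t\sigma(X_s)\,dW_s$$
is $\{\mathscr G_t\}$-adapted. Indeed, $\bar a^{1/2}U$ is obtained from the increments of the logarithmic prices by removing their jumps and adding a drift which depends only on $o(X)$.

Fix a horizon $T$, and let $\bar P$ denote $P_\pi$ for $\pi\equiv\bar x$. If $\pi$ stays in $E_0$, then the prices are a function of $U$ and the $N_j$ which does not depend on $\pi$. Moreover $U-\int\phi(\pi_s)ds$ is a $P_\pi$-Brownian motion independent of the $N_j$. So the law of $(U,(N_j)_j)$ under $P_\pi$ has the density
\begin{equation}\label{lr}
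\ell(\pi):=\exp\Big(\int_0^T\phi(\pi_t)^\top dU_t-\frac12\int_0^T|\phi(\pi_t)|^2dt\Big)
\end{equation}
with respect to its law under $\bar P$.

Let $\bar V$ be the wealth of the constant strategy $\bar u$. By Lemma \ref{basic},
$$d\tilde P:=e^{-\bar hT}\,\bar V_T^{-\gamma}\,d\bar P$$
defines a probability. Its density is the product of $\exp(-\gamma\bar u^\top\bar a^{1/2}U_T)$ and a function of the $N_j$. Hence under $\tilde P$ the process $U$ is a Brownian motion with drift $-\gamma\bar a^{1/2}\bar u$. By \eqref{defm}, for $x\in H$,
\begin{equation}\label{gauss}
\phi(x)^\top U_t-\tfrac12|\phi(x)|^2t\ \sim\ \mathcal N\big(-\tfrac12m(x)|\phi(x)|^2t,\ |\phi(x)|^2t\big)\quad\text{under }\tilde P.
\end{equation}

\subsection{A strategy driven by a sequential test}\label{sec:test}
Fix $\zeta>1$. Put $\beta(x):=\zeta\omega(x)-1$ for $x\in H$, and $\beta(x):=0$ for all other $x$. Let $B:=\max\{2,\max_x\beta(x)\}$. For integers $k\ge0$ and $x\in E_0$ define
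$$G_k(x):=\exp\Big(\frac{\phi(x)^\top(U_{k+1}-U_k)-\frac12|\phi(x)|^2}{1+\beta(x)}\Big).$$
Then $G_k(\bar x)=1$. For $x\in H$ the power $q=1/(1+\beta(x))$ is less than $m(x)$, so \eqref{gauss} gives
\begin{equation}\label{contract}
\tilde\EE\,G_0(x)=\exp\big(\tfrac12q(q-m(x))|\phi(x)|^2\big)<1.
\end{equation}

A \emph{scenario} is a sequence $e=(e_k)_{k\ge0}$ in $E_0$ which is eventually equal to $\bar x$. Let $w$ be a positive function on the countable set of scenarios, with $\sum_ew(e)\le1$. The strategy has three further parameters, $\delta,\alpha\in(0,1)$ and $L\in\mathbb N$. It maintains weights $M(e)$, initially equal to $w(e)$, and proceeds in steps, the first of which begins at time $0$. When a step begins at time $k$, compute
$$M:=\sum_eM(e),\qquad z_x:=\frac1M\sum_{e:\,e_k=x}M(e),\qquad z:=\sum_{x\in H}z_x.$$
\begin{itemize}
\item \emph{Quiet step.} If $o(X_k)=o(\bar x)$ and $z\le\delta$, hold $\bar u$ on $(k,k+1]$. Then multiply each $M(e)$ by $G_k(e_k)$.
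\item \emph{Guarded step.} Otherwise divide the wealth into accounts which are run separately on $(k,k+L]$. A fraction $1-\alpha$ follows $\bar u$, and for each $x\in E$ a fraction $\alpha/|E|$ follows $u^\star(x)$. Then halve $M(e)$ for every $e$ with $e_k\ne\bar x$.
\end{itemize}
The resulting strategy takes values in the convex hull of $\{u^\star(x):x\in E\}$ and is admissible.

Given $T$ and a path $\pi$, let $K$ be the number of switches before $T$, and let $D$ be the time spent outside $\bar x$ before $T$. For $0<q<B$ define the scenario $e^q$ by
$$e^q_k:=\pi_k\ \text{ if }k<T\text{ and }\beta(\pi_k)>q,\qquad e^q_k:=\bar x\ \text{ otherwise}.$$

\begin{Proposition}\label{oracle}
The parameters $\delta,\alpha,L$ and constants $c,C>0$ can be chosen, independently of $w$ and $\la$, so that the wealth $V$ of this strategy satisfies, for all $T$ and $\pi$,
$$\ln\EE_\pi V_T^{-\gamma}\le\bar hT+C(K+1)-cD+\int_0^B\ln\frac1{w(e^q)}\,dq.$$
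\end{Proposition}

\begin{proof}
At each time $k$ at which a step begins, define with the current weights
$$\Psi_k:=e^{-\bar hk}\,V_k^{-\gamma}\exp\int_0^B\ln\frac{M}{M(e^q)}\,dq\ \ge\ e^{-\bar hk}\,V_k^{-\gamma}.$$
Consider a step $(k,k']$ with $k'\le T$. Write $x=\pi_k$, let $M'$ be the total weight after the step, and put $\Xi:=\EE_\pi[\Psi_{k'}/\Psi_k\mid\mathscr G_k]$. The weight of $e^q$ changes only if $q<\beta(x)$. Therefore
\begin{equation}\label{ratio}
\frac{\Psi_{k'}}{\Psi_k}=e^{-\bar h(k'-k)}\Big(\frac{V_{k'}}{V_k}\Big)^{-\gamma}\Big(\frac{M'}M\Big)^B\times\begin{cases}G_k(x)^{-\beta(x)}&\text{in a quiet step,}\\2^{\beta(x)}&\text{in a guarded step.}\end{cases}
\end{equation}

\emph{Quiet step without a switch.} Here $x\in E_0$ and $M'/M=1+Y$, where
$$Y:=\sum_{x'\in H}z_{x'}(G_k(x')-1),\qquad|Y|\le z\Gamma,\qquad\Gamma:=1+\sum_{x'\in H}G_k(x').$$
The likelihood ratio \eqref{lr} over the step is $G_k(x)^{1+\beta(x)}$, and the first two factors in \eqref{ratio} form the density of $\tilde P$ over the step. Hence, with the $z_{x'}$ treated as constants,
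$$\Xi=\tilde\EE\big[G_k(x)(1+Y)^B\big].$$
The variable $\Gamma$ has moments of all orders, and $(1+Y)^B\le1+BY+B^2Y^2(1+|Y|)^{B-2}$. If $x=\bar x$, then \eqref{contract} gives $\Xi\le1-cz+Cz^2$. If $x\in H$, then $\Xi\le\tilde\EE[G_k(x)(1+\delta\Gamma)^B]$, which tends to $\tilde\EE G_0(x)<1$ as $\delta\to0$. Since $z\le\delta$, we can fix $\delta$ so small that $\Xi\le1$ in the first case and $\Xi\le e^{-c}$ in the second.

\emph{Guarded step without a switch.} Here $M'/M=1-z/2$. If $x=\bar x$, then necessarily $z>\delta$. Keeping only the main account and using Lemma \ref{basic}, we get
$$\Xi\le(1-\alpha)^{-\gamma}(1-\delta/2)^B.$$
Fix $\alpha$ so small that this is at most $1$. If $x\ne\bar x$, we keep only the account which follows $u^\star(x)$, and get
$$\Xi\le2^B(|E|/\alpha)^\gamma e^{-(\bar h-h(x))L}.$$
By \textbf{(A2)} we can fix $L$ so large that this is at most $1/2$ for all $x\ne\bar x$.

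\emph{Step with a switch.} Under $P_\pi$ the increment $U_{k+1}-U_k$ is independent of $\mathscr G_k$ and Gaussian, with mean and covariance bounded uniformly in $\pi$. We have $M'/M\le\Gamma$ in a quiet step and $M'/M\le1$ in a guarded step. So \eqref{ratio}, Lemma \ref{basic}(i) and the Cauchy-Schwarz inequality give $\Xi\le C$.

Thus, with new constants, every step satisfies $\Xi\le\exp(CK'-cD')$, where $K'$ is the number of switches and $D'$ is the time outside $\bar x$ during the step. Let $T'$ be the first time greater than $T-L$ at which a step begins. Then $T'\le T$, and at most $T$ steps precede $T'$. Optional stopping gives
$$\EE_\pi\Psi_{T'}\le\Psi_0\,e^{CK-c(D-L)}.$$
By Lemma \ref{basic}(i), $e^{-\bar hT}\EE_\pi V_T^{-\gamma}\le C\,\EE_\pi\Psi_{T'}$. Finally $\ln\Psi_0\le\int_0^B\ln(1/w(e^q))dq$, because the initial total weight is at most $1$.
\end{proof}

\subsection{Averaging over the regimes}
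For a finite set $I\subset[0,\infty)$ and $1\le R_1\le R_2\le\infty$, we measure the family of time windows which meet $I$ by
$$A_{R_1,R_2}(I):=\int_{R_1}^{R_2}\int_0^\infty1\{I\cap[v,v+t]\ne\emptyset\}\,dv\,\frac{dt}{t^2}.$$
Let $\tau_i$ be the gaps between consecutive points of $I$, the first being measured from $0$. The inner integral equals $\sum_i(\tau_i\wedge t)$. Integrating in $t$, we obtain
\begin{equation}\label{gaps}
0\le A_{R_1,R_2}(I)-\sum_i\ln^+\frac{\tau_i\wedge R_2}{R_1}\le|I|.
\end{equation}

Let $R\in\mathbb N\cup\{\infty\}$, with $1/\infty=0$, and let $C_\zeta:=3+1/(\zeta-1)$. The function
$$\varphi(\tau):=(1\vee(\tau\wedge R))^{-\zeta}e^{-\tau/R}\le(1\vee\tau)^{-\zeta}+R^{-1}e^{-\tau/R}$$
satisfies $\sum_{\tau=0}^\infty\varphi(\tau)\le C_\zeta$ and $\int_0^\infty\varphi\le C_\zeta$. By \eqref{gaps}, with $\max\emptyset=0$,
\begin{equation}\label{kraft}
\exp\big(-\zeta A_{1,R}(I)-R^{-1}\max I\big)\le\prod_i\varphi(\tau_i).
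\end{equation}
For a scenario $e$ let $I(e):=\{k\ge0:e_k\ne e_{k-1}\}$, where $e_{-1}:=\bar x$. We choose
$$w(e):=(2|E|C_\zeta)^{-|I(e)|-1}\exp\big(-\zeta A_{1,R}(I(e))-R^{-1}\max I(e)\big).$$
A scenario is determined by the gaps of $I(e)$ and by its values on $I(e)$. So \eqref{kraft} gives $\sum_ew(e)\le1$. We denote by $u^{\zeta,R}$ the strategy of Proposition \ref{oracle} with these weights. It does not depend on the law of $X$.

Let $p'_l$ be finite numbers, with $p'_l=0$ if $p_l=0$ and $0\le p'_l<p_l$ otherwise. Put $p'(x):=\sum_{l:\,x^l\ne\bar x^l}p'_l$.

\begin{Proposition}\label{upper}
Let $s\in(0,\infty]$ and $\chi\in(0,1)$. Suppose that, with the convention $0\cdot\infty=0$,
\begin{equation}\label{cond}
\zeta^2\omega(x)(s\wedge1)+\big(\zeta^2\omega(x)-p'(x)\big)^+(s-1)^+\le2(1-\chi)d(x)\quad\text{for all }x\ne\bar x.
\end{equation}
Then there is $\vp_0>0$ such that for all $\vp\le\vp_0$, $R\le\vp^{-s}$ and $T>0$, the wealth $V$ of $u^{\zeta,R}$ satisfies
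$$\EE V_T^{-\gamma}\le C\vp^{-2n_0}\exp\Big(\Big(\bar h-\vp\bar\xi+\frac{B+1}R\Big)T\Big).$$
\end{Proposition}

\begin{proof}
Fix a path $\pi$ on $[0,T)$ and extend it by $\bar x$ on $[T,\infty)$. Let $I$ be the set of its $K$ switching times before $T$. Let $I^l\subseteq I$ be the set of times at which component $l$ leaves $\bar x^l$. Let $I_q\subseteq I\cup\{T\}$ be the set of positive times at which $\pi$ enters or leaves a state with $\beta>q$.

\emph{Step 1: the cost of the path.} If $k\ge1$ belongs to $I(e^q)$, then $(k-1,k]$ contains a point of $I_q$. For each $t$, the windows $[v,v+t]$ which contain $k$ but not that point have $v$-measure at most $1$. Hence
$$|I(e^q)|\le K+2,\qquad\max I(e^q)\le T+1,\qquad A_{1,R}(I(e^q))\le A_{1,R}(I_q)+K+1.$$
Proposition \ref{oracle}, whose constant $c$ we now keep fixed, gives
\begin{equation}\label{step1}
\ln\EE_\pi V_T^{-\gamma}\le\Big(\bar h+\frac BR\Big)T+C(K+1)-cD+\zeta\int_0^BA_{1,R}(I_q)\,dq.
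\end{equation}

\emph{Step 2: the density of the path.} By \textbf{(A3)}, a sojourn of length $y$ in $\bar x^l$ contributes to \eqref{dens} at most $C\vp\exp(-\vp\xi^l_{\bar x^l}y)(1+\vp y)^{-p'_l}$ if it is completed, and at most $C\exp(-\vp\xi^l_{\bar x^l}y)$ if it is not. For the other sojourns we use the bounds $C\vp$ and $1$. Each component $l$ spends a time at least $T-D$ in $\bar x^l$.

A gap of $I^l$ has the form $y+y'$, where $y$ is the length of a completed sojourn in $\bar x^l$ and $y'$ is the time spent outside $\bar x^l$ just before it. For each $l$ the numbers $y'$ add up to at most $D$. Also $\ln^+(\vp(y+y'))\le\ln(1+\vp y)+\vp y'$. Thus \eqref{gaps} yields
\begin{equation}\label{step2}
\ln\varrho_T(\pi)\le-\vp\bar\xi T-K\ln\frac1\vp+C(K+1)+C\vp D-\sum_lp'_lA_{1/\vp,\infty}(I^l).
\end{equation}

\emph{Step 3: comparison window by window.} We claim that
\begin{align}
Q&:=\zeta A_{1,R}(I)+\zeta\int_0^BA_{1,R}(I_q)\,dq-\sum_lp'_lA_{1/\vp,\infty}(I^l)\nonumber\\
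&\le(1-\chi)(K+2n_0)\ln\frac1\vp+C(K+1)+\frac c2D.\label{step3}
\end{align}
We have $Q\le\int_1^R\int_0^\infty\Theta([v,v+t])\,dv\,t^{-2}dt$, where for a window $\mathcal W$,
$$\Theta(\mathcal W):=\zeta1\{I\cap\mathcal W\ne\emptyset\}+\zeta\int_0^B1\{I_q\cap\mathcal W\ne\emptyset\}\,dq-1\{t>1/\vp\}\sum_lp'_l1\{I^l\cap\mathcal W\ne\emptyset\}.$$
An \emph{excursion} is a maximal interval on which $\pi\ne\bar x$. Let $x_i$ be a state with the largest $\omega$ among those visited in the $i$-th excursion. Going from $\bar x$ to $x_i$ and back takes at least $2d(x_i)$ switches. At most $n_0$ of these can be missing at time $0$, and at most $n_0$ at time $T$. Hence
\begin{equation}\label{count}
\sum_i2d(x_i)\le K+2n_0.
\end{equation}

First consider a window at both ends of which $\pi=\bar x$. Apart from a null set of windows, $\Theta=0$ unless the window meets an excursion. It contains every excursion that it meets. Among these, let the $i$-th have the largest value of $\omega(x_i)$. Every state $x$ visited in the window satisfies $1+\beta(x)\le\zeta\omega(x_i)$. Every component $l$ with $x_i^l\ne\bar x^l$ leaves $\bar x^l$ inside the window. Therefore
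$$\Theta\le\zeta^2\omega(x_i)-1\{t>1/\vp\}\,p'(x_i).$$
The windows of length $t$ which contain a given excursion have $v$-measure at most $t$. So the windows of this first kind contribute at most
$$\sum_i\int_1^{\vp^{-s}}\big(\zeta^2\omega(x_i)-1\{t>1/\vp\}\,p'(x_i)\big)^+\frac{dt}t\le(1-\chi)(K+2n_0)\ln\frac1\vp,$$
by \eqref{cond} and \eqref{count}.

Every other window has an end point in an excursion. For each $t$ such windows have $v$-measure at most $2D$. Moreover $\Theta\le\zeta(1+B)$, and $\Theta=0$ unless the window meets $I\cup\{T\}$. So for any $t_0\ge1$ they contribute at most
$$\zeta(1+B)\int_1^\infty\min\{2D,(K+1)t\}\frac{dt}{t^2}\le\zeta(1+B)\Big((K+1)\ln t_0+\frac{2D}{t_0}\Big).$$
A large fixed $t_0$ gives \eqref{step3}.

\emph{Step 4: summation.} Take $\vp$ so small that the term $C\vp D$ in \eqref{step2} is at most $cD/2$. Adding \eqref{step1} and \eqref{step2} and using \eqref{step3}, we find
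$$\varrho_T(\pi)\,\EE_\pi V_T^{-\gamma}\le C\vp^{-2n_0}\,e^{(\bar h-\vp\bar\xi+B/R)T}\,(C\vp^\chi)^K\,e^{-\zeta A_{1,R}(I)}.$$
For given $K$ there are at most $|E|^{K+1}$ sequences of states. By \eqref{kraft}, the integral of the last factor over the ordered switching times is at most $e^{T/R}C_\zeta^K$. When $\vp$ is small, the remaining series in $K$ is geometric with ratio at most $1/2$. This proves the proposition.
\end{proof}

\subsection{Losses which no strategy can avoid}
We first remove the control from the problem. Define
$$Z_T:=\int1\{\pi_t\in E_0\text{ for all }t\le T\}\,\ell(\pi)\,P(X\in d\pi),$$
which is a function of the path of $U$.

\begin{Proposition}\label{dual}
Every admissible $u$ satisfies $\ln\EE(V^u_T)^{-\gamma}\ge\bar hT+\tilde\EE\ln Z_T$.
\end{Proposition}

\begin{proof}
Put $\Upsilon:=V^u_T/\bar V_T$. For $0<t\le1/2$, apply \eqref{informed} with $\pi\equiv\bar x$ to the wealth $(1-t)\bar V+tV^u$. This gives
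$$\tilde\EE\Big[\frac{1-(1+t(\Upsilon-1))^{-\gamma}}t\Big]\le0.$$
The integrand is bounded below uniformly in $t$, and it tends to $\gamma(\Upsilon-1)$ as $t\to0$. By Fatou's lemma, $\tilde\EE\Upsilon\le1$.

While $X$ stays in $E_0$ the label is constant, so that $V^u_T$ is one and the same function of the prices for all such paths. By \eqref{lr},
$$\EE(V_T^u)^{-\gamma}\ge\bar\EE\big[Z_T(V_T^u)^{-\gamma}\big]=e^{\bar hT}\,\tilde\EE\big[Z_T\Upsilon^{-\gamma}\big].$$
With $q=1/(1+\gamma)$, H\"older's inequality gives $\tilde\EE Z_T^q\le(\tilde\EE[Z_T\Upsilon^{-\gamma}])^q(\tilde\EE\Upsilon)^{1-q}$. Jensen's inequality gives $\tilde\EE Z_T^q\ge\exp(q\tilde\EE\ln Z_T)$, and the result follows.
\end{proof}

Fix $x\ne\bar x$ and a number $\xi'>\sum_l\xi^l_{x^l}$. Let $\psi$ be either $\psi(y)=y$, or $\psi(y)=p''\ln(1+y)$ with a finite $p''>p(x)$.

\begin{Proposition}\label{lower}
There is $C$ such that the following hold for all $\vp\in(0,1]$.

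\noindent(i) Let $\omega(x)>1$ and let $L\ge1$ be real. Put $R_L:=(L+2)/P_L$, where $P_L$ is the probability that a standard normal variable exceeds $m(x)|\phi(x)|\sqrt L$. Then
$$\gamma(\bar\rho_\vp-\rho_\vp)\ge\frac1{R_L}\Big[\Big(\frac12m(x)|\phi(x)|^2-\vp\xi'\Big)L-2d(x)\ln\frac1\vp-\psi(\vp R_L)-C\Big].$$

\noindent(ii) For every $R\in\mathbb N$,
$$\gamma(\bar\rho_\vp-\rho_\vp)\ge\frac1{3R}\Big[\ln R-2d(x)\ln\frac1\vp-\psi(3\vp R)-C\Big].$$
\end{Proposition}

\begin{proof}
Let $T$ be a multiple of $L+2$ and cut $[0,T]$ into blocks of that length. Each block consists of a first unit interval, a \emph{core} of length $L$, and a last unit interval. For a set $\mathcal I$ of $k$ blocks, let $\mathcal S(\mathcal I)$ be the following set of paths starting from $\bar x$. In every block of $\mathcal I$, each component $l$ with $x^l\ne\bar x^l$ moves to $x^l$ in the first unit interval and returns to $\bar x^l$ in the last. There are no other switches. We claim that
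\begin{equation}\label{prob}
\ln P(X\in\mathcal S(\mathcal I))\ge-\vp\bar\xi T-o(T)-k\Big[2d(x)\ln\frac1\vp+\vp\xi'L+\psi\Big(\frac{\vp T}k\Big)+C\Big].
\end{equation}
Here $o(T)$ is uniform in $\mathcal I$, $C$ does not depend on $L$, and the last term is $0$ if $k=0$.

The switching times range over a unit cube of dimension $2d(x)k$, so it suffices to bound \eqref{dens} from below. Let $\tau_i$ be the gaps between the right ends of the chosen blocks. The exponential factors of all sojourns in the states $\bar x^l$ have product at least $e^{-\vp\bar\xi T}$. The $d(x)$ such sojourns which end in the $i$-th chosen block have lengths at most $\tau_i$. By \textbf{(A3)} and the positivity of the rates, their factors $\vp\hat f$ have product at least $c\vp^{d(x)}e^{-\psi(\vp\tau_i)}$. The $d(x)$ sojourns in the states $x^l$ within that block contribute at least $c\vp^{d(x)}e^{-\vp\xi'L}$. The factors $\hat F$ of the unfinished sojourns and the initial law contribute at least $e^{-o(T)}$. Since $\psi$ is concave and increasing, $\sum_i\psi(\vp\tau_i)\le k\psi(\vp T/k)$. This proves \eqref{prob}.

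(i) Here $x\in H$. As $E_0$ is a product set, the paths of $\mathcal S(\mathcal I)$ stay in $E_0$. Let $\mathcal I$ consist of the blocks on whose core the increment of $\phi(x)^\top U_t-\frac12|\phi(x)|^2t$ is at least $\frac12m(x)|\phi(x)|^2L$. By \eqref{gauss}, each block is chosen with $\tilde P$-probability $P_L$, so $\tilde\EE k=T/R_L$. For each fixed path of $U$, Jensen's inequality gives
$$\ln Z_T\ge\ln P(X\in\mathcal S(\mathcal I))+\int\ln\ell(\pi)\,P\big(X\in d\pi\mid X\in\mathcal S(\mathcal I)\big).$$
The cores contribute at least $\frac12km(x)|\phi(x)|^2L$ to $\ln\ell(\pi)$. Under $\tilde P$, the increments of $U$ outside the cores are independent of $\mathcal I$. Hence the unit intervals contribute at least $-Ck$ in conditional mean, given $\mathcal I$. The function $k\mapsto k\psi(\vp T/k)$ is concave. Taking expectations and using \eqref{prob}, we get
$$\tilde\EE\ln Z_T\ge-\vp\bar\xi T-o(T)+\frac T{R_L}\Big[\Big(\frac12m(x)|\phi(x)|^2-\vp\xi'\Big)L-2d(x)\ln\frac1\vp-\psi(\vp R_L)-C\Big].$$
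Now apply Proposition \ref{dual} and let $T\to\infty$.

(ii) Take $L=1$ and $T=3Rk$. Arrange the blocks in $k$ groups of $R$ consecutive blocks, and choose one block from each group. The $R^k$ choices give disjoint sets $\mathcal S(\mathcal I)$, on each of which $\int_0^Th(\pi_t)dt\ge\bar hT-Ck$. By \eqref{informed} and \eqref{prob}, every admissible $u$ satisfies
$$\ln\EE(V_T^u)^{-\gamma}\ge(\bar h-\vp\bar\xi)T-o(T)+k\Big[\ln R-2d(x)\ln\frac1\vp-\psi(3\vp R)-C\Big].$$
Let $k\to\infty$.
\end{proof}

\subsection{The robust portfolio and proof of the main theorem}
Enumerate the strategies $u^{\zeta,R}$ with $\zeta\in\{1+1/j:j\in\mathbb N\}$ and $R\in\mathbb N\cup\{\infty\}$. They are uniformly bounded. Let $\hat u$ give the fraction $2^{-i}$ of the initial wealth to the $i$-th of them, as in Lemma \ref{basic}(ii). Then $\hat u$ depends neither on the law of $X$ nor on the horizon. If $u^{\zeta,R}$ is the $i$-th strategy, then
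\begin{equation}\label{mix}
J_\theta^{\hat u,T}\ge J_\theta^{u^{\zeta,R},T}-i\ln2\quad\text{for all }T.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
(i) We have $\omega(x)<\min\{p(x),2d(x)\}$ for all $x\ne\bar x$. So \eqref{cond} holds with $s=\infty$, once $\zeta$ is close to $1$, the $p'_l$ are close to the $p_l$ (large, if $p_l=\infty$), and $\chi$ is small. Proposition \ref{upper} with $R=\infty$ and \eqref{mix} show that, for each $\vp\le\vp_0$,
$$J_\theta^{\hat u,T}\ge\bar\rho_\vp T-O(1)\quad\text{as }T\to\infty.$$
Together with Lemma \ref{limit} this gives the equalities. By \eqref{informed} for $\pi\equiv\bar x$, every strategy under full information satisfies
$$J_\theta^{u,T}\le\bar\rho_\vp T-\frac1\gamma\sum_l\ln\hat F^l_{\bar x^l}(\vp T)+C.$$
If all $p_l$ are finite, the right side is $\bar\rho_\vp T+O(\ln T)$.

(ii) Let $0<s<\kappa$. In each of the three cases of \eqref{kappa},
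$$\omega(x)(s\wedge1)+(\omega(x)-p(x))^+(s-1)^+<2d(x).$$
So \eqref{cond} again holds for suitable $\zeta$, $p'_l$ and $\chi$. Proposition \ref{upper} with $R=\lfloor\vp^{-s}\rfloor$ and \eqref{mix} give, for small $\vp$,
$$\bar\rho_\vp-\rho_\vp\le\bar\rho_\vp-\rho_\vp(\hat u)\le C\vp^s.$$

For the converse choose $x$ with $\kappa(x)=\kappa$, and let $s>\kappa$. If $\omega(x)>2d(x)$, then $\kappa<1$. In that case we suppose $s<1$, take $\psi(y)=y$, and put $c_1:=s\omega(x)-2d(x)>0$. Otherwise $p(x)<\omega(x)\le2d(x)$ and $s>1$. We then take $\psi(y)=p''\ln(1+y)$, with $p''$ so close to $p(x)$ that
$$c_1:=s\omega(x)-2d(x)-p''(s-1)>0.$$
Suppose that $\omega(x)>1$. The function $L\mapsto R_L$ is continuous, and the Gaussian tail estimate gives
\begin{equation}\label{tail}
\tfrac12m(x)|\phi(x)|^2L=(\omega(x)+o(1))\ln R_L\quad\text{as }L\to\infty.
\end{equation}
For small $\vp$ we can therefore choose $L$ with $R_L=\vp^{-s}$, and we use Proposition \ref{lower}(i). If $\omega(x)=1$, we use Proposition \ref{lower}(ii) with $R=\lceil\vp^{-s}\rceil$. In both cases the square bracket equals $(c_1+o(1))\ln(1/\vp)$. Hence $\bar\rho_\vp-\rho_\vp\ge\vp^s$ for small $\vp$. Letting $s\to\kappa$ from both sides proves (ii).

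(iii) When all $\xi^l_i$ vanish, integrability of the densities forces $p_l\ge1$. So $\omega(x)>1$. Use Proposition \ref{lower}(i) with $\psi(y)=p''\ln(1+y)$, where $p(x)<p''<\omega(x)$, and with a small $\xi'>0$. By \eqref{tail}, for fixed $\vp$ the square bracket is positive when $L$ is large. Thus $\rho_\vp<\bar\rho_\vp$, and $\bar\rho_\vp=\rho_\vp^\full$ by Lemma \ref{limit}.
\end{proof}

\section{An Example}

\noindent Consider two stocks without jumps or constraints, with volatilities $0.2$ and correlation $3/4$. The interest rate is constant. Each stock has its own hidden regime in $\mathcal X=\{1,2\}$. Its excess return is $0.08$ in state $1$ and $-0.10$ in state $2$. Here
$$h(x)=-\gamma r-\frac{\gamma}{2(1+\gamma)}\,b(x)^\top a^{-1}b(x),\qquad u^\star(x)=\frac{a^{-1}b(x)}{1+\gamma}.$$
It follows that $\bar x=(1,1)$, and \eqref{defm} gives
$$\omega(1,2)=\omega(2,1)=\frac{9(2+\theta)}{18+7\theta}<\frac97,\qquad\omega(2,2)=\frac{9(2+\theta)}{18+\theta}.$$

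Take the Pareto rates $\la^l_{ij}(y)=1/(2(1+y))$, for which $\xi^l_i=0$ and $p_l=3/2$. Then $\kappa(1,2)=\kappa(2,1)=\infty$. For the remaining regime $p(2,2)=3$ and $2d(2,2)=4$, so the critical risk aversion is $\theta=6$. If $\theta<6$, the price of information is exactly zero for all small $\vp$. If $\theta>6$, it is positive for every $\vp$, and it equals $\vp^{\kappa+o(1)}$ with
$$\kappa=\frac{18+\theta}{6(\theta-6)}\quad\text{for }6<\theta\le\frac{54}5,\qquad\kappa=\frac{4(18+\theta)}{9(2+\theta)}\quad\text{for }\theta>\frac{54}5.$$
The table compares these exponents with those for Markov regimes.
\begin{center}
\begin{tabular}{l|cccc}
$\theta$&$2$&$4$&$8$&$18$\\\hline
$\kappa$, Pareto holding times&$\infty$&$\infty$&$13/6$&$4/5$\\
$\kappa$, exponential holding times&$16/9$&$44/27$&$52/45$&$4/5$
\end{tabular}
\end{center}

\medskip Although the two regime processes are independent, the exponent in the Pareto case is determined by their simultaneous change. A downturn of one stock shows up quickly in the spread between the two, whereas a joint downturn does not. Accordingly, if one component is revealed, then $\omega(2,2)$ becomes $1$. For every $\theta$ and all small $\vp$, revealing the other component then has no further long run value.

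\section{Conclusion}

\noindent For noncritical markets with slowly switching hidden semi-Markov regimes satisfying \textbf{(A1)}--\textbf{(A3)}, we have found the optimal long run rate exactly in one phase, and the exponent of its distance from the benchmark in the other. The tails of the holding times enter the phase boundary, but the investor does not need to know them. We have not treated critical markets, ties for the least favourable regime, or the factor $\vp^{o(1)}$. When $\vp$ is not small, Theorem \ref{main}(iii) gives only a sufficient condition for the information to have a positive price. When $\bar\xi>0$ and the hidden and the informed problems have the same finite exponent, our results bound that price only from above.

\appendix
\section{Proof of Lemmata}

\begin{proof}[Proof of Lemma \ref{basic}]
(i) Let $g_q$ be the function $g$ with $q$ in place of $\gamma$, and write $V=V^u$. By It\^o's formula, $V_t^{-q}\exp(-\int_0^tg_q(\pi_s,u_s)ds)$ is under $P_\pi$ the stochastic exponential of
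$$-q\int u_s^\top\sigma(\pi_s)\,dW_s+\sum_j\iint\big((1+u_s^\top\eta_j(z))^{-q}-1\big)\big(N_j(ds,dz)-ds\,\nu_j(dz)\big).$$
The integrands are bounded and the $\nu_j$ are finite, so this exponential is a martingale. The two inequalities follow because $g\ge h$ and $g_q$ is bounded on bounded subsets of $\mathbb A$.

(ii) By \textbf{(A1)} and the standard moment estimate for linear equations, we have $\sup_i\EE\sup_{t\le T}(V_t^{u^i})^2<\infty$. So the wealth equations may be summed term by term. The sum $V=\sum_ic_iV^{u^i}$ is the wealth of $u_t:=\sum_ic_iV^{u^i}_{t-}u^i_t/V_{t-}$. This process is predictable, has the same bound, and lies in $\mathbb A$ because $\mathbb A$ is closed and convex.
\end{proof}

\begin{proof}[Proof of Lemma \ref{range}]
For $x\in H$ we have $g(x,u)=g(\bar x,u)-\gamma\phi(x)^\top\bar a^{1/2}u$. Put $v=\bar a^{1/2}(u-\bar u)$. Strong convexity and the minimality of $\bar u$ give $g(\bar x,u)\ge\bar h+\frac12\gamma(\gamma+1)|v|^2$ on $\mathbb A$. Minimizing over all $v\in\RR^n$, we get
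$$\bar h>h(x)\ge\bar h-\gamma\bar u^\top(\mu(x)-\mu(\bar x))-\frac{\gamma|\phi(x)|^2}{2(1+\gamma)}.$$
This is impossible if $\phi(x)=0$. Division by $|\phi(x)|^2/2$ gives $m(x)-1>-\gamma/(1+\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{limit}]
Fix $\vp$ and $T_0>0$. Cut a path $\pi$ on $[0,kT_0]$ into $k$ pieces $\pi^{(i)}$, each regarded as a path on $[0,T_0]$. We compare $\varrho_{kT_0}(\pi)$ with $\prod_i\varrho_{T_0}(\pi^{(i)})$. The exponential factors $\exp(-\vp\xi^l_iy)$ have the same product on both sides. So do the remaining factors of the sojourns which are not cut. At most $n_0k$ sojourns are cut, and by \textbf{(A3)} the remaining factor of each is bounded. They produce at most $2n_0k$ fragments, and the remaining factor of each fragment is at least $e^{-o(T_0)}$ as $T_0\to\infty$. The initial probabilities are bounded below. Hence
$$\varrho_{kT_0}(\pi)\le e^{k\,o(T_0)}\prod_i\varrho_{T_0}(\pi^{(i)}),$$
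uniformly in $k$ and $\pi$.

Given an admissible $u$, let $u'$ restart $u$ at every multiple of $T_0$, using only the subsequent returns and labels. Given $X$, the wealth ratios of the periods are independent. Integrating over the pieces, we obtain
$$\EE(V^{u'}_{kT_0})^{-\gamma}\le\big(e^{o(T_0)}\,\EE(V^u_{T_0})^{-\gamma}\big)^k.$$
Intermediate horizons are handled by Lemma \ref{basic}(i). Therefore $\rho_\vp\ge T_0^{-1}\sup_uJ_\theta^{u,T_0}-o(1)$ as $T_0\to\infty$. On the other hand $\rho_\vp\le\liminf_TT^{-1}\sup_uJ_\theta^{u,T}$ by definition. This proves the first assertion.

Clearly $\rho_\vp\le\rho_\vp^\full$. The path $\pi\equiv\bar x$ has probability $e^{-\vp\bar\xi T-o(T)}$ on $[0,T]$, so \eqref{informed} gives $\rho_\vp^\full\le\bar\rho_\vp$. Under full information the strategy $u_t=u^\star(X_{t-})$ of \cite{DGR} is admissible, and by Lemma \ref{basic},
$$\EE(V_T^u)^{-\gamma}=\EE\exp\int_0^Th(X_t)\,dt\le e^{\bar hT}.$$
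If $\bar\xi=0$, this gives $\rho_\vp^\full\ge\bar\rho_\vp$.
\end{proof}

\end{document}
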